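# Point clustering with perturbed means: sharp cutoffs for a slowly growing number of groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We cluster $n$ independent points of $\mathbb R^p$ whose means lie within distance $\delta$ of their group center. Centers are at least $\Delta$ apart and groups have at least $m$ points. Royer stated a sufficient condition for exact recovery in this model, with unspecified constants. For $n/m=o(\log n)$ and $3\le K\le n/m-1$ groups, we determine the minimax threshold up to a factor $1+o(1)$, for every $\delta$, in three settings: spherical Gaussian noise with $p\ge n^{1-o(1)}$, spherical Gaussian noise with $p=o(\log n)$, and subgaussian noise with $p=o(\log n)$. At $\delta=0$ all three reduce to the known cutoff for Gaussian mixtures, but in general they differ. They are attained in polynomial time by estimators that use $m$ and $\Delta$, and in the third setting also $\delta$ and the noise level.

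## 1 Introduction

Mixture models give all the points of a group the same mean. Royer [16] relaxed this assumption: each mean may lie anywhere within distance $\delta$ of its group center, and each point has its own subgaussian noise. For $\delta=0$, his main theorem says that a corrected semidefinite relaxation of K-means recovers the partition when
$$m\Delta^2\gtrsim\sigma^2\Big(n+m\log n+\sqrt{r_*(n+m\log n)}\Big),\tag{1}$$
where $\sigma^2$ is the peak noise and $r_*$ an effective dimension. He states an extension to $\delta>0$ with the extra terms $\delta\sigma+\delta^2(\sqrt n+m)$, and shows that the partition is identifiable when $\Delta>4\delta$.

The case $\delta=0$ has since been studied closely. Giraud and Verzelen [9] extended (1) to partial recovery. For spherical Gaussian noise, the sharp cutoff was found by Ndaoud [14] for two groups and by Chen and Yang [5] for a slowly growing number of groups. It was recently extended to $n/m\le c\log n$ in [4]. Even, Giraud and Verzelen [7] give evidence that, in high dimension, polynomial-time methods cannot reach the statistical threshold with many more groups. Other departures from the mixture model include semi-random perturbations [2, 8] and individual heterogeneity [15]. None of these works gives a sharp threshold for Royer's model with $\delta>0$.

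We provide such thresholds. Let $s=\sigma\sqrt{2\log n}$, and let $\Delta_0$ be the cutoff for $\delta=0$, recalled in (3). When $n/m=o(\log n)$ and $3\le K\le n/m-1$, the cutoff on $\Delta$ is as follows.

| Noise | Dimension | Cutoff |
|---|---|---|
| $\mathcal N(0,\sigma^2I)$ | $p=o(\log n)$ | $\max\{4\delta,\ 2\delta+2s\}$ |
| $\mathcal N(0,\sigma^2I)$ | $n^{1-o(1)}\le p=o(m\log n)$ | $\max\{4\delta,\ 2\sqrt{\delta^2+(\delta+s)^2}\}$ |
| $\mathcal N(0,\sigma^2I)$ | $p/(m\log n)\to\infty$ | $\max\{4\delta,\ 2\delta+\Delta_0\}$ |
| subgaussian | $p=o(\log n)$ | $\max\{4\delta,\ 2\delta+\max_{0\le y\le\min(2\delta,s)}(y+2\sqrt{s^2-y^2})\}$ |

The second and third rows are limits of one formula, valid for all $p\ge n^{1-o(1)}$. The table shows two effects that rates up to constants cannot detect. The dimension raises the cutoff even where it has no effect at $\delta=0$. Also, subgaussian noise is strictly harder than Gaussian noise.

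Our results are asymptotic, and our estimators are not the semidefinite program, for a reason given in Proposition 1.

**Notation.** Limits are taken as $n\to\infty$. All parameters may depend on $n$, except a fixed $\varepsilon\in(0,1]$. The constants $c,C$ are absolute, while those in $O(\cdot)$ may depend on $\varepsilon$. We write "whp" for "with probability tending to one". The norms $|\cdot|$, $|\cdot|_{op}$ and $|\cdot|_F$ are the Euclidean, operator and Frobenius norms.

## 2 Latent model

Write $Z\sim\mathrm{subg}(\Sigma)$ if $\mathbf Ee^{\langle x,Z\rangle}\le e^{x^T\Sigma x/2}$ for all $x$. Let $\mathcal G=\{G_1,\dots,G_K\}$, with $K\ge2$, be a partition of $[n]$. For $a\in G_k$ we observe
$$X_a=\nu_a+E_a,\qquad|\nu_a-\mu_k|\le\delta,\qquad E_a\sim\mathrm{subg}(\Sigma_a),\tag{2}$$
with independent $E_a$. The noise is *Gaussian* if $E_a\sim\mathcal N(0,\Sigma_a)$. We assume throughout that
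$$|G_k|\ge m,\qquad|\mu_k-\mu_l|\ge\Delta\ \ (k\ne l),\qquad|\Sigma_a|_{op}\le\sigma^2,\qquad|\Sigma_a|_F\le\mathcal V^2,$$
with $\sigma>0$. One can always take $\mathcal V^4\le r_*\sigma^4$, and spherical noise has $\mathcal V^4=p\sigma^4$.

**Key quantities.** Put
$$s=\sigma\sqrt{2\log n},\qquad\tau=2\mathcal V^2\sqrt{\log n/m},\qquad S(L)=\sqrt{s^2+\tau^2/L^2}.$$
The function $S(L)$ measures the largest noise among $n$ points along the estimated direction between two centroids at distance $L$. The equation $L=2S(L)$ has a unique solution $\Delta_0$, given by
$$\Delta_0^2=4\sigma^2\log n\Big(1+\sqrt{1+\tfrac{\mathcal V^4}{\sigma^4m\log n}}\Big).\tag{3}$$
Define
$$\Delta_1^2=\max_{L\ge\Delta_0}\big\{4LS(L)+8\delta^2-(L-2\delta)^2\big\}.\tag{4}$$
Taking $L=\Delta_0$ shows that $\Delta_1\ge2\delta+\Delta_0$. Our three thresholds are
$$\Delta_{\rm high}=\max\{4\delta,\Delta_1\},\qquad\Delta_{\rm low}=\max\{4\delta,2\delta+2s\},$$
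$$\Delta_{\rm sub}=\max\Big\{4\delta,\ 2\delta+\max_{0\le y\le\min(2\delta,s)}\psi(y)\Big\},\qquad\psi(y)=y+2\sqrt{s^2-y^2}.$$
The function $\psi$ increases up to $y=s/\sqrt5$, where it attains its maximum $\sqrt5\,s$.

**K-means is biased by the model error.** Correcting the Gram matrix does not remove this bias.

**Proposition 1.** *Let $m\ge3$, and let $n-2m\ge\max(6,m)$ be even. If $m\Delta^2<2(n-2m)\delta^2$, there is a noiseless instance of (2) on which the true partition does not maximize Royer's corrected program.*

*Proof.* On the line, place half of $G_1$ at $-\delta$ and half at $\delta$. Place two groups of $m$ points at $\Delta$ and $2\Delta$. Every point has two duplicates, so Royer's correction vanishes. The true partition has K-means cost $(n-2m)\delta^2$. Splitting $G_1$ and merging the other two groups is feasible and costs $m\Delta^2/2$. ∎

With $m\approx\sqrt n$, this contradicts the term $\delta^2(\sqrt n+m)$ stated in [16]. The proof there bounds the operator norm of a matrix with entries at most $\delta^2$ by $\delta^2\sqrt n$ instead of $\delta^2n$. This point does not affect (1).

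## 3 A corrected estimator

The inputs are $m$, $\Delta$ and $\varepsilon$. The number of groups is not needed. Set $\theta=\varepsilon/50$ and $\eta=c_0\varepsilon$, where $c_0$ is a small absolute constant. Assign each index independently and uniformly to one of $V=\lceil1/\eta\rceil$ folds. Let $X$, $\nu$, $E$ be the matrices with rows $X_a$, $\nu_a$, $E_a$.

**Step 1: correction.** Within each fold, define
$$\Phi(g)_a=\min_{b,c}\Big\{\big|X_a-\tfrac12(X_b+X_c)\big|^2-\tfrac14(g_b+g_c)\Big\},$$
where $a,b,c$ are distinct indices of the fold. Let $\hat\gamma$ be the result of $\lceil\log_2p\rceil$ iterations of $\Phi$ started at $0$, and put $\hat\Lambda=XX^T-\mathrm{diag}(\hat\gamma)$.

For a set $P$, let $u_P=\mathbf 1_P/|P|$. Define the corrected centroid distance by
$$\hat L(P,P')^2=\big[(u_P-u_{P'})^T\hat\Lambda(u_P-u_{P'})\big]_+.$$
To *glue* a family of sets is to merge the connected components of the relation $\hat L\le\Delta/2$.

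Steps 2 and 3 are run for each fold $F$. Let $F_1$ be another fold, and let $F_2$ be the union of the remaining $V-2$ folds.

**Step 2: anchors.** Keep the $r$ eigenvalues of $\hat\Lambda_{F_1F_1}$ that are at least $\lambda=10^{-9}m\Delta^2/V$. Let $\Omega$ be their diagonal matrix and $U$ the matrix of their eigenvectors. Set
$$A=\Omega^{-1/2}U^TX_{F_1},\qquad Y_a=AX_a\quad(a\in F_2).$$

- Call $Y_a$ a *core* point if at least $N_0=\eta m^2n^{-1}10^{-4r}$ of the $Y_b$, itself included, lie within $3\cdot10^{-4}\Delta$ of it.
- Choose a maximal set of core points, the *seeds*, pairwise more than $0.361\Delta$ apart. Attach each core point to a seed within $0.361\Delta$.
- Discard the resulting pieces with fewer than $\eta m$ points, and glue the others.

This gives sets $T_k$. The *anchors* are their centroids $c_k=X^Tu_{T_k}$.

**Step 3: link and vote.** Each $a\in F$ votes for an index $k$ maximizing
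$$h_k(a)=\langle X_a,c_k\rangle-\tfrac12u_{T_k}^T\hat\Lambda u_{T_k}.$$
Link $a,b\in F$ when $\|X_a-X_b\|\le4\theta\Delta$, where
$$\|x\|=\max_{k\ne l}\,|\langle x,c_k-c_l\rangle|\,/\,\hat L(T_k,T_l).\tag{5}$$
Each connected component takes its majority label.

**Step 4.** Glue the label classes of all folds. The result is $\hat{\mathcal G}$.

The procedure runs in polynomial time. Correcting the diagonal follows [3, 16], and [1, 13] give other treatments. Spectral projection is classical [18], and core points come from [6]. Step 3 is what reaches the sharp constant. Individual votes can be wrong near the cutoff, but a Gaussian outlier is always joined to its mean by a chain of sample points (Lemma 4).

## 4 "High" dimension regime

The following theorem holds in every dimension, with heteroscedastic and anisotropic noise. Section 6 shows that part (i) is sharp in high dimension.

**Theorem 1.** *Assume (2), $m\ge\log^2n$ and*
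$$\sigma^2n+\mathcal V^2\sqrt n=o(m\Delta^2).\tag{6}$$
*Then $\hat{\mathcal G}=\mathcal G$ whp in each of the following cases.*

*(i) The noise is Gaussian and $\Delta\ge(1+\varepsilon)\Delta_{\rm high}$.*

*(ii) The noise is subgaussian and $\Delta\ge(1+\varepsilon)\Delta^\circ$, where $\Delta^\circ$ solves $\Delta^\circ=4\delta+2S(\Delta^\circ)$.*

Condition (6) is the part of (1) that is free of $\log n$, with a little $o$ in place of the constant and $\mathcal V^4/\sigma^4$ in place of $r_*$. It is automatic when $n/m=o(\log n)$ and $\Delta\ge\Delta_0$.

At $\delta=0$, both parts ask for $\Delta\ge(1+\varepsilon)\Delta_0$. This replaces the logarithmic terms of (1) by the exact Gaussian constant, for all subgaussian noise. For spherical Gaussian noise with $\delta=0$, it adds nothing to [4].

**The two limits of (4).** If $\tau=o(s^2)$, the maximum is near $L=2\delta+2s$, which gives the second row of the table.

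If $s^2=o(\tau)$, then $4LS(L)=(2+o(1))\Delta_0^2+o(\Delta_0L)$. The maximum is then near $L=\max(\Delta_0,2\delta)$. This gives $\Delta_1\sim2\delta+\Delta_0$ when $2\delta\le\Delta_0$, and $\Delta_1\le(4+o(1))\delta$ otherwise, which is the third row.

## 5 "Low" dimension regime

When $p=o(\log n)$, the noise is small enough in all directions at once. For Gaussian noise, let $\hat{\mathcal G}_{\rm low}$ be the estimator above with (5) replaced by the Euclidean norm.

Subgaussian noise can jump, so chains may be broken. We then replace Step 3 by a climb towards denser regions, in the spirit of mode seeking [12]. This variant also uses $\sigma$ and $\delta$.

**Step 3′.** Tile $\mathbb R^p$ by cubes of diameter $\eta\Delta$, each identified with its center. For a cube $D$ containing points of $F$, write their number as $n^{\beta(D)}$. Only such cubes are used.

- A cube is *admissible* if it is within $2\delta+3\eta\Delta$ of an anchor.
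- A cube $D'$ is *reachable* from $D$ if $|D-D'|\le s\sqrt{\beta(D')}+3\eta\Delta$.

Start from the cube $D_0$ containing $X_a$. Let $D_{i+1}$ be a most populated admissible cube reachable from $D_i$. Stop at the first $i\ge1$ with $\beta(D_{i+1})=\beta(D_i)$, and label $a$ by the anchor nearest to $D_i$.

Call the resulting polynomial-time estimator $\hat{\mathcal G}_{\rm sub}$.

**Theorem 2.** *Assume (2), $p=o(\log n)$ and $n/m=o(\log n)$.*

*(i) If the noise is Gaussian and $\Delta\ge(1+\varepsilon)\Delta_{\rm low}$, then $\hat{\mathcal G}_{\rm low}=\mathcal G$ whp.*

*(ii) If the noise is subgaussian and $\Delta\ge(1+\varepsilon)\Delta_{\rm sub}$, then $\hat{\mathcal G}_{\rm sub}=\mathcal G$ whp.*

## 6 Are these separation conditions optimal?

Let $\mathcal R_{\rm G}=\inf_{\tilde{\mathcal G}}\sup\mathbf P(\tilde{\mathcal G}\ne\mathcal G)$. The supremum is over all instances of (2) with parameters $(n,p,K,m,\Delta,\delta)$ and noise $\mathcal N(0,\sigma^2I)$. The estimator may know all these parameters, as well as $\sigma$. Define $\mathcal R_{\rm sub}$ in the same way for $\mathrm{subg}(\sigma^2I)$ noise. In this section $\mathcal V^4=p\sigma^4$.

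**Theorem 3.** *Assume $m=n^{1-o(1)}$ and $3\le K\le n/m-1$.*

*(i) For any $p$, if $\Delta\le(1-\varepsilon)\Delta_{\rm low}$, then $\liminf\mathcal R_{\rm G}\ge1/2$.*

*(ii) If $p\ge n^{1-o(1)}$ and $\Delta\le(1-\varepsilon)\Delta_{\rm high}$, then $\liminf\mathcal R_{\rm G}\ge1/2$.*

*(iii) For any $p$, if $\Delta\le(1-\varepsilon)\Delta_{\rm sub}$, then $\liminf\mathcal R_{\rm sub}\ge1/2$.*

Together, Theorems 1–3 establish the table.

The hard instance in (ii) explains the role of the dimension. Most points of two groups are displaced sideways in their balls, which tilts the apparent direction between the groups. The other points lie where the balls come closest along this tilted direction. They are numerous enough to cause errors, but too few to reveal the correct direction.

Part (iii) shows that Gaussianity cannot be dropped from Theorem 1(i). For $\delta=s/\sqrt{20}$ and $\tau=o(s^2)$, we have $\Delta_{\rm sub}\approx2.68s$ and $\Delta_{\rm high}\approx2.49s$.

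## 7 Conclusion

For $n/m=o(\log n)$, we have found the exact cost of the model error in three settings. In each of them, the cutoff equals the identifiability limit $4\delta$ once $\delta$ exceeds a constant multiple of $\Delta_0$.

Two cases remain open. For spherical Gaussian noise in intermediate dimensions, Theorems 1(i) and 3(i) determine the threshold only within a factor $\sqrt5/2+o(1)$. For subgaussian noise in high dimension with $\delta>0$, Theorem 1(ii) does not match our lower bounds in general.

## Appendix A Intermediate results

Put $R=\min\{\Delta^2/\sigma^2,\ m\Delta^4/\mathcal V^4\}$. Condition (6) is equivalent to $n/m=o(R)$. The hypotheses of Theorem 1, and those of Theorem 2 with $\mathcal V^4=p\sigma^4$, imply for large $n$ that
$$R\ge8\log n,\qquad K\le n/m=o(R),\qquad m\ge\log^2n,\qquad\Delta-4\delta\ge\varepsilon\Delta/2.\tag{7}$$
We assume (7) in this appendix. By Chernoff's bound, whp every fold contains $(1+o(1))|G_k|/V$ points of every group $G_k$. We condition on such a split.

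If $p\le n$, let $\Pi=I$. Otherwise let $\Pi$ be the orthogonal projector onto the span of all the $\nu_a$ and $\mu_k$. In both cases $\Pi$ has rank at most $2n$. Put $Q=I-\Pi$.

### A.1 Concentration

We use the following consequence of [10, Theorem 2.1]. If $Z\sim\mathrm{subg}(\Sigma)$, then
$$\mathbf P\Big(|Z|>\sqrt{\mathrm{tr}\,\Sigma}+\sqrt{2|\Sigma|_{op}\,x}\Big)\le e^{-x}.\tag{8}$$

**Lemma 1.** *(a) For a fixed $p\times p$ matrix $M$, with probability at least $1-e^{-n}$,*
$$|EM|_{op}\le(1+\eta)\max_b|\Sigma_b^{1/2}M|_F+O(\sigma|M|_{op}\sqrt n).$$
*(b) For a fixed $n\times n$ matrix $M$ with zero diagonal and $|M|_F\le1$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_{a,b}M_{ab}\langle E_a,E_b\rangle\Big|\le C(\mathcal V^2\sqrt x+\sigma^2x).$$

*Proof.* (a) For a unit vector $u$, we have $M^TE^Tu\sim\mathrm{subg}(\sum_bu_b^2M^T\Sigma_bM)$. Apply (8) on an $\eta/2$-net of the unit sphere of $\mathbb R^n$.

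(b) We decouple as in [17]. The sum equals $4\,\mathbf E_B\sum_{a\in B,b\notin B}M_{ab}\langle E_a,E_b\rangle$, where $B$ is a uniformly random subset of $[n]$. By Jensen's inequality, it suffices to bound the Laplace transform for fixed $B$.

The sum is then linear in each of two independent blocks. By the definition of $\mathrm{subg}$, replacing each block in turn by Gaussian vectors with covariances $\Sigma_a$ can only increase the transform. We obtain $g^THg'$, with $g,g'$ independent standard Gaussian vectors and $H=(M_{ab}\Sigma_a^{1/2}\Sigma_b^{1/2})_{a\in B,b\notin B}$. Here $|H|_F\le\mathcal V^2$ and $|H|_{op}\le\sigma^2$. For $t^2\sigma^4\le1/2$,
$$\mathbf Ee^{tg^THg'}=\det(I-t^2H^TH)^{-1/2}\le e^{t^2\mathcal V^4}.$$
Chernoff's bound concludes. ∎

### A.2 The corrected Gram matrix

**Lemma 2.** *Whp, for all $a\in[n]$,*
$$|E\Pi|_{op}=O(\sigma\sqrt n),\qquad|EQ\Sigma_a\Pi|_{op}=O(\sigma^3\sqrt n),$$
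$$|EQ\Sigma_a^{1/2}|_{op}\le(1+\eta)\mathcal V^2+O(\sigma^2\sqrt n),\qquad|\hat\Lambda-X\Pi X^T|_{op}=o(m\Delta^2).$$
*The same holds with the rows restricted to any union of folds, on an event depending only on that union.*

*Proof.* The first three bounds follow from Lemma 1(a). For the third, use $\mathrm{tr}(Q\Sigma_bQ\Sigma_a)\le\mathcal V^4$.

Let $\gamma_a=|E_a|^2$, and let $W$ be $EE^T$ with its diagonal set to zero. Since $XQ=EQ$,
$$\hat\Lambda-X\Pi X^T=W+\mathrm{diag}(\gamma-\hat\gamma)-E\Pi E^T.$$
Lemma 1(b), applied on a $1/4$-net, gives $|W|_{op}\le C(\mathcal V^2\sqrt n+\sigma^2n)=o(m\Delta^2)$. The last term is also $o(m\Delta^2)$.

It remains to bound $\hat\gamma-\gamma$. With $v=\nu_a-(\nu_b+\nu_c)/2$, the quantity minimized in $\Phi(\gamma)_a$ equals
$$\gamma_a+|v|^2+\langle v,2E_a-E_b-E_c\rangle-\langle E_a,E_b+E_c\rangle+\tfrac12\langle E_b,E_c\rangle.$$
Put $e=C(\sigma^2\log n+\mathcal V^2\sqrt{\log n})$. By a union bound, whp this quantity lies in $[\gamma_a-e,\ \gamma_a+2|v|^2+e]$ for all triples. Choosing $b,c$ in the group of $a$ gives $|\Phi(\gamma)-\gamma|_\infty\le8\delta^2+e$.

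The map $\Phi$ is a $\frac12$-contraction for $|\cdot|_\infty$. Moreover $|\gamma|_\infty\le C\sigma^2(p+\log n)$ whp, by (8). Hence
$$|\hat\gamma-\gamma|_\infty\le|\gamma|_\infty/p+2(8\delta^2+e)=o(m\Delta^2).$$
The last assertion holds because $\hat\gamma$ is computed fold by fold. ∎

On this event, uniformly over vectors $u$ with $|u|^2=O(1/m)$, including data-dependent ones,
$$|\Pi E^Tu|=o(\Delta),\qquad u^T\hat\Lambda u=|\Pi X^Tu|^2+o(\Delta^2).\tag{9}$$
In particular, $\hat L(P,P')=|\nu^T(u_P-u_{P'})|+o(\Delta)$ for sets whose sizes are at least a fixed fraction of $m$.

Suppose that each such set $P$ has $\nu^Tu_P$ within $\delta+o(\Delta)$ of some center. Since $2\delta\le\Delta/2-\varepsilon\Delta/4$, gluing then merges exactly the sets associated with the same center.

### A.3 Anchors

**Lemma 3.** *Whp, Step 2 returns $K$ sets, which can be indexed so that*
$$|T_k|\ge(1-32\eta)m,\qquad|\Pi c_k-\mu_k|\le\delta+o(\Delta).$$

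*Proof.* **Geometry of the embedding.** Let $Z=X_{F_1}\Pi$. Lemma 2 gives $|ZZ^T-\hat\Lambda_{F_1F_1}|_{op}=o(\lambda)$. Therefore
$$(A\Pi)(A\Pi)^T=I+o(1)\tag{10}$$
in operator norm.

The matrix $Z$ is the sum of a matrix of rank at most $K$, a matrix of Frobenius norm at most $\delta\sqrt n$, and a matrix of operator norm $o(\sqrt\lambda)$. It has $r$ singular values at least $(1-o(1))\sqrt\lambda$. By Weyl's inequality, $r\le K+2n\delta^2/\lambda=o(R)$.

Let $a\in G_k$ and $b\in G_l$ with $k\ne l$. Put
$$x=\mu_k-\mu_l,\qquad u=u_{G_k\cap F_1}-u_{G_l\cap F_1},\qquad z=Z^TUU^Tu.$$
The discarded eigenvalues are below $\lambda$, and $|u|^2\le3V/m$. Hence
$$|z-\nu^Tu|\le(1+o(1))\sqrt\lambda\,|u|+o(\Delta)\le10^{-4}\Delta,$$
and so $|z-x|\le0.5001|x|$. It follows that
$$2\langle x,z\rangle\ge|z|^2+(1-0.5001^2)|x|^2\ge2\cdot0.8659\,|x||z|.$$
Since $|\nu_a-\nu_b-x|\le|x|/2$, we get $\langle\nu_a-\nu_b,z\rangle\ge0.3659|x||z|$.

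Now $z=(A\Pi)^Ty$ with $y=\Omega^{1/2}U^Tu$, and $|z|=(1+o(1))|y|$ by (10). The Cauchy–Schwarz inequality gives
$$|A(\nu_a-\nu_b)|\ge0.365\,|\mu_k-\mu_l|.\tag{11}$$

**Noise in the embedding.** By Lemma 2,
$$|A\Sigma_a^{1/2}|_{op}\le\sigma|A\Pi|_{op}+\lambda^{-1/2}|E_{F_1}Q\Sigma_a^{1/2}|_{op}=O(\Delta/\sqrt R).$$
Call $a\in F_2$ *bad* if $|AE_a|>10^{-4}\Delta$, and *good* otherwise. The matrix $A$ is independent of the noise in $F_2$ and has $r=o(R)$ rows. By (8), each index is bad with probability at most $e^{-2c_1R}$, for some $c_1(\varepsilon)>0$.

Thus, whp, there are at most $ne^{-c_1R}$ bad indices. This number is $o(m)$, and it is smaller than $N_0=ne^{-o(R)}$. By (8) again, whp $|AE_a|=O(\Delta)$ for all $a\in F_2$.

**Pieces.** The good points lie in $K$ balls of radius $0.26\Delta$ in $\mathbb R^r$. These are covered by $K10^{4r}$ sets of diameter $3\cdot10^{-4}\Delta$. So at most $K10^{4r}N_0\le\eta m$ good points fail to be core points.

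Every seed has a good point within $3\cdot10^{-4}\Delta$. It is therefore within $4\cdot10^{-4}\Delta$ of some $A\nu_b$, and we associate it with the group $G_k$ of $b$. By (11), the good points attached to this seed belong to $G_k$. The bad ones have means within $O(\Delta)$ of $\mu_k$. Every retained piece $P$ thus satisfies $|\nu^Tu_P-\mu_k|\le\delta+o(\Delta)$, and gluing is correct.

By (10), seeds associated with the same group yield means that are pairwise more than $0.36\Delta\ge1.44\delta$ apart. For $N$ points in a ball of radius $\delta$, the sum of the squared pairwise distances is at most $N^2\delta^2$. This forces $N\le28$. Consequently
$$|T_k|\ge(1-2/V-o(1))m-\eta m-28\eta m\ge(1-32\eta)m.$$
The bound on $\Pi c_k$ follows from (9). ∎

### A.4 Gaussian outliers are connected to their means

**Lemma 4.** *Assume Gaussian noise. Let $\|\cdot\|=\sup_f|f(\cdot)|$ for a fixed family of linear forms spanning a space of dimension $d=o(R)$. Suppose that, uniformly, $\mathrm{Var}f(E_a)=O(\Delta^2/R)$ and $\|\nu_a-\mu_k\|=O(\Delta)$ for $a\in G_k$. Link $a,b\in F$ when $\|X_a-X_b\|\le4\theta\Delta$. Then whp, in every connected component, a strict majority of the indices satisfy $\|E_a\|\le\theta\Delta$.*

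*Proof.* Work modulo the kernel of $\|\cdot\|$. We can write $E_a=B_ag_a$, with $g_a\sim\mathcal N(0,I_d)$ and $\|B_ag\|=O(\Delta|g|/\sqrt R)$. Whp $|g_a|^2\le6R$ for all $a$. All the segments $[\nu_a,X_a]$ then lie in $K$ fixed balls of radius $O(\Delta)$. Partition the union of these balls into $N=e^{o(R)}$ cells of diameter at most $\theta\Delta$.

Call $a$ *wild* if $\|E_a\|>\theta\Delta$. This implies $|g_a|^2\ge c_2R$ for some $c_2(\varepsilon)>0$, an event of probability at most $e^{-c_2R/3}$. For a cell $D$, call $\{a\in F:\nu_a\in D\}$ a *class*. By Markov's inequality and a union bound, whp fewer than half of the members of each nonempty class are wild. It therefore suffices to show that each class lies in a single component. Its non-wild members are pairwise within $3\theta\Delta$, so they are linked.

Call a cell $D$ *heavy* if $\sum_{a\in F}\mathbf P(X_a\in D)\ge2R$. A heavy cell contains no sample point with probability at most $e^{-2R}$, so whp all heavy cells are occupied. Let $\mathcal L$ be the union of the other cells. Then $\sum_a\mathbf P(X_a\in\mathcal L)\le2RN$.

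For fixed $t\in(0,1)$, the change of variables $g\mapsto tg$ gives
$$\mathbf P\big(\nu_a+tE_a\in\mathcal L,\ |g_a|^2\ge c_2R\big)\le t^{-d}e^{-(1-t^2)c_2R/2}\,\mathbf P(X_a\in\mathcal L).$$
The sum of the right-hand sides over $a$ tends to zero.

Choose a constant integer $J$ such that $\|E_a\|\le J\theta\Delta$ whenever $|g_a|^2\le6R$. Whp, for every wild $a$ and every $1\le j<J$, the point $\nu_a+(j/J)E_a$ lies in a heavy cell. It is thus within $\theta\Delta$ of a sample point.

These sample points form a chain, with steps at most $3\theta\Delta$, from $X_a$ to a point within $2\theta\Delta$ of $\nu_a$. That last point is within $4\theta\Delta$ of every non-wild member of the class of $a$. ∎

## Appendix B Main proofs

For Theorems 1 and 2, it suffices to show that each fold $F$ is labelled correctly, since Step 4 then succeeds by (9). We condition on the other folds, on the events of Lemmas 2 and 3.

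Write $\tilde c_k=\Pi c_k$, so that $|\tilde c_k-\mu_k|\le\delta'$ for some $\delta'=\delta+o(\Delta)$ with $\delta'\ge\delta$. For $k\ne l$, put $w=\tilde c_k-\tilde c_l$ and $L=|w|$. Then $L\ge\Delta/2$ and $\hat L(T_k,T_l)=L+o(\Delta)$.

Let $a\in G_k\cap F$ and $L'=|\nu_a-\tilde c_l|+2\delta'$. Since $|\nu_a-\tilde c_k|\le2\delta'$, we have $L'\ge\max(\Delta,L)$ and
$$|\nu_a-\tilde c_l|^2-|\nu_a-\tilde c_k|^2\ge L'(L'-4\delta').$$
With (9), this gives
$$h_k(a)-h_l(a)\ge L'\Big(\frac{\Delta-4\delta}{2}-o(\Delta)\Big)+\langle E_a,c_k-c_l\rangle.\tag{12}$$

### B.1 Proof of Theorem 1

**Noise along the anchors.** Let $u=u_{T_k}-u_{T_l}$. Then $c_k-c_l=w+QE^Tu$ and $|u|^2\le2/((1-32\eta)m)$. Expand the square and apply Lemma 2, using $\sigma\sqrt{n/m}=o(\Delta)$:
$$|\Sigma_a^{1/2}(c_k-c_l)|^2\le\sigma^2L^2+o(\sigma^2\Delta L)+\big((1+\eta)\mathcal V^2|u|+o(\sigma\Delta)\big)^2\le(1+C\eta)\frac{L^2S(L)^2}{2\log n}.$$
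Also $S(L)^2/(2\log n)\le9\Delta^2/R$, and hence $S(L)\le1.5\Delta$. For $c_0$ small enough, it follows that
$$(S(L)+\theta\Delta)^2\ge(1+C\eta)S(L)^2+\theta^2\Delta^2/4.$$
So the inequality
$$|\langle E_a,c_k-c_l\rangle|\le L\big(S(L)+\theta\Delta\big)\tag{13}$$
fails with probability at most $2n^{-1}e^{-c\theta^2R}$. Since $K=o(R)$, whp it holds for all $a\in F$ and all $k\ne l$.

**Part (i).** Let $x=\mu_k-\mu_l$. We have $|w-x|\le2\delta'$ and $|x|\ge(1+\varepsilon)\Delta_1$. Since $\Delta_1\ge2\delta+\Delta_0$, this gives $L\ge\Delta_0$. It also gives $|x|^2\ge\Delta_1^2+\varepsilon|x|^2/2$. By the definition (4),
$$2\langle x,w\rangle\ge|x|^2+L^2-4\delta'^2\ge4L\big(\delta+S(L)\big)+\varepsilon|x|^2/2-o(\Delta^2).$$
Moreover $L\le3|x|/2$ and $|x|\ge\Delta$. For $a\in G_k\cap F$ and $b\in G_l\cap F$, we obtain
$$\langle\nu_a-\nu_b,c_k-c_l\rangle\ge\langle x,w\rangle-2\delta L\ge L\big(2S(L)+7\theta\Delta\big).$$
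By (13), $\|X_a-X_b\|\ge(5-o(1))\theta\Delta$. Hence no component meets two groups.

The seminorm (5) satisfies the hypotheses of Lemma 4 with $d\le K$. The variance bound was proved above, and $\|v\|\le(1+o(1))|v|$ on the range of $\Pi$. By (12) and (7), every index with $\|E_a\|\le\theta\Delta$ votes correctly. By Lemma 4, these indices form a majority in each component.

**Part (ii).** Since $S$ is decreasing,
$$\Delta-4\delta-2S(\Delta)\ge\Delta-\Delta^\circ\ge\varepsilon\Delta/2.$$
Since $LS(L)$ is increasing in $L$, we have $LS(L)\le L'S(L')\le L'S(\Delta)$. Then (12) and (13) give $h_k(a)-h_l(a)\ge11\theta\Delta L$ for all $a\in G_k\cap F$. All votes are therefore correct.

Adding the corresponding inequality for $b\in G_l\cap F$ gives $\langle X_a-X_b,c_k-c_l\rangle\ge22\theta\Delta L$. So no component meets two groups. ∎

### B.2 Proof of Theorem 2

Here $\Pi=I$, so $|c_k-\mu_k|\le\delta'$. By (8), whp $\max_a|E_a|\le(1+o(1))s$.

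**Part (i).** Points from different groups are at distance at least $\Delta-2\delta-2s-o(\Delta)>4\theta\Delta$. So no component meets two groups. Lemma 4 applies to the Euclidean norm with $d=p$. By (12), every index with $|E_a|\le\theta\Delta$ votes correctly.

**Part (ii).** Whp, all means and observations lie in the $n^{o(1)}$ cubes that meet the balls of radius $2\Delta$ around the centers. Call a *class* a nonempty set $\{a\in G_k\cap F:\nu_a\in D\}$, and call the center of $D$ its *location*. There are $n^{o(1)}$ classes.

Apply (8), Markov's inequality and a union bound over classes and cubes. Whp the following holds. If a class of size $n^b$ and location $t$ has $n^\beta\ge1$ observations in a cube $D$, then
$$|D-t|\le s\sqrt{b-\beta}+\eta\Delta+o(\Delta).\tag{14}$$

By the pigeonhole principle, each class has a *home* cube containing $n^{b-o(1)}$ of its observations. By (14), the home is within $\eta\Delta+o(\Delta)$ of $t$. It is therefore admissible, and reachable from every cube that the class visits. Likewise, each occupied cube $D$ has a *dominant* class, which contributes $n^{\beta(D)-o(1)}$ of its points.

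*Claim.* If $D_i$ contains an observation from $G_k$, then the dominant class of $D_{i+1}$ is included in $G_k$.

Let $\beta=\beta(D_{i+1})$ and $y=s\sqrt{1-\beta}$. Suppose the given observation belongs to a class of size $n^b$ and location $t_1$. The home of this class was a candidate for $D_{i+1}$, so $b\le\beta+o(1)$. By (14) and reachability,
$$|t_1-D_{i+1}|\le2\sqrt{s^2-y^2}+C\eta\Delta.$$
Let the dominant class of $D_{i+1}$ have location $t_2$ and lie in $G_l$. By (14),
$$|t_2-D_{i+1}|\le y+C\eta\Delta.$$

Suppose that $l\ne k$. Then $\Delta\le2\delta+\psi(y)+C\eta\Delta$. For small $c_0$, this contradicts $\Delta\ge(1+\varepsilon)\Delta_{\rm sub}$ whenever $y\le2\delta$ or $2\delta\ge s/\sqrt5$.

In the remaining case,
$$\Delta_{\rm sub}=4\delta+2\sqrt{s^2-4\delta^2}\ge4\delta+s.$$
By admissibility, $D_{i+1}$ is within $3\delta+C\eta\Delta$ of some center $\mu_j$.

- If $j\ne k$, then $\Delta\le|\mu_k-\mu_j|\le4\delta+2\sqrt{s^2-y^2}+C\eta\Delta$, with $y>2\delta$.
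- If $j=k$, then $\Delta\le|\mu_l-\mu_k|\le4\delta+y+C\eta\Delta$, with $y\le s$.

Both bounds are at most $\Delta_{\rm sub}+C\eta\Delta$, again a contradiction. This proves the claim.

Now start the climb at $a\in G_k$. For $i\ge1$ the cube $D_i$ is itself a candidate for $D_{i+1}$. The counts are therefore nondecreasing, and the climb stops within $n$ steps. By induction, the dominant class of the final cube $D_i$ lies in $G_k$.

Let this class have size $n^b$. Its home was a candidate for $D_{i+1}$, so $\beta(D_i)=\beta(D_{i+1})\ge b-o(1)$. Then (14) gives $|D_i-\mu_k|\le\delta+C\eta\Delta$. Since $\Delta-4\delta\ge\varepsilon\Delta/2$, the nearest anchor is $c_k$. ∎

### B.3 Proof of Theorem 3

Each construction uses two groups and at most $3m$ points. The remaining points form $K-2$ fixed groups, far from these two and from each other. We bound the minimax risk by a Bayes risk, under priors that satisfy the model constraints whp. Cases are treated along subsequences. Put $t=1-\varepsilon/2$, and let $e_1$ be a unit vector.

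**The case $\Delta\le4\delta$.** Place $m$ means at each of $\pm2\delta e_1$, and one mean at $0$. The last point belongs to one group if the centers are $(\delta e_1,-3\delta e_1)$, and to the other if they are $(3\delta e_1,-\delta e_1)$. The law of the data is the same, so the risk is at least $1/2$. From now on, assume $\Delta>4\delta$.

**Part (i).** Take the centers $\pm(\delta+ts)e_1$. Place $m$ means at each of $\pm tse_1$, and $m$ further means at $z_atse_1$ with independent uniform signs $z_a$. The Bayes rule estimates $z_a$ by the sign of $\langle X_a,e_1\rangle$. Its errors are independent, each with probability $n^{-t^2+o(1)}$. As $m=n^{1-o(1)}$, whp at least one error occurs.

**Part (ii).** Here $\Delta_{\rm high}=\Delta_1>4\delta$. Let $L$ attain the maximum in (4), and write $S=S(L)$. Either $L=\Delta_0$, or the derivative vanishes and $L=2\delta+2s^2/S$. In both cases $y=L/2-S$ lies in $[0,\delta]$. With $\rho^2=y(2\delta-y)$, expanding (4) gives
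$$\Delta_1^2=4\big[(\delta+S)^2+\rho^2\big].$$
Since $\Delta_1>4\delta$, we have $\rho\le\delta\le2S$ and $2S\le L\le6S$. From $L\ge2S$ we also get
$$S^4\le C(s^4+\tau^2)=Cs^4\Big(1+\frac p{m\log n}\Big).\tag{15}$$

Draw independent vectors $\xi,\zeta\sim\mathcal N(0,I/p)$, and put $\phi=t(S\xi+\rho\zeta)$. Take the centers $\pm(\phi+t\delta\xi)$.

- Give $m$ points of each group the mean $\pm tL\xi/2$, and reveal their labels.
- Give $q=\lfloor\min(m,p)/\log^2n\rfloor=n^{1-o(1)}$ further points the means $z_a\phi$, with independent uniform signs $z_a$.

Whp, all means are within $(t+o(1))\delta$ of their center, and the two centers are $(t+o(1))\Delta_1\ge\Delta$ apart.

The revealed points enter the posterior only through their signed average $\bar X\sim\mathcal N(tL\xi/2,\ \sigma^2I/(2m))$. Note that
$$\frac{L^2}4+\frac{p\sigma^2}{2m}=\frac{L^2S^2}{4s^2}.$$
Given $\bar X$, we have $\phi\sim\mathcal N(\kappa\bar X,\omega^2I)$, where
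$$\kappa=\frac{t^2SL/2}{t^2L^2/4+p\sigma^2/(2m)}\ge\frac{2t^2s^2}{LS},\qquad\omega^2\le\frac{CS^2}p.$$

The Bayes rule for exact recovery is the posterior mode. We show that whp the true $z$ is not even a local mode, a standard route to such bounds (compare [5, 14]).

Write $\tilde X_a=z_aX_a=\phi+\sigma g_a$. Given $\bar X$ and the other $\tilde X_b$, the vector $\tilde X_a$ is spherical Gaussian. Its mean is a positive multiple of $\kappa\bar X+(\omega^2/\sigma^2)\sum_{b\ne a}\tilde X_b$. Flipping $z_a$ therefore increases the posterior whenever
$$\kappa\langle\tilde X_a,\bar X\rangle+\frac{\omega^2}{\sigma^2}\sum_{b\ne a}\langle\tilde X_a,\tilde X_b\rangle<0.\tag{16}$$

Whp, $\langle\phi,\bar X\rangle=(t^2+o(1))SL/2$ and $|\bar X|\ge(t-o(1))LS/(2s)$. The $q$ variables $\langle g_a,\bar X\rangle/|\bar X|$ are independent standard normals, so whp their minimum is $-(1+o(1))\sqrt{2\log n}$. For the minimizing index, the first term of (16) is at most $-(t^3(1-t)-o(1))s^2$.

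By Gaussian tail bounds, whp and uniformly in $a$,
$$\sum_{b\ne a}\langle\tilde X_a,\tilde X_b\rangle=O\big(qS^2+\sigma^2\sqrt{qp\log n}\big).$$
Put $\chi=q\log n/p+q/m$, which tends to zero. By (15), the second term of (16) is $O(s^2(\chi+\sqrt\chi))=o(s^2)$. So whp (16) holds for some $a$, and the Bayes risk tends to one.

**Part (iii).** If $\delta\le\varepsilon s/2$, then $(1-\varepsilon)\Delta_{\rm sub}\le(1-\varepsilon)(4\delta+2s)\le t\Delta_{\rm low}$, and part (i) applies. Otherwise, put
$$y=\min(2\delta,s/\sqrt5),\qquad x_1=t\sqrt{s^2-y^2},\qquad x_2=x_1+ty.$$
Let $P$ be the symmetric law on the line $\mathbb Re_1$ with masses
$$P(0)=\pi_0=\frac{\log n}m,\qquad P(\pm x_1)=\pi_1=\frac{n^{-y^2/s^2}}{\log n},\qquad P(\pm x_2)=\frac{1-\pi_0}2-\pi_1.$$

View $P$ as a mixture of three types, namely its conditional laws on $\{-x_2\}$, on $\{-x_1,0\}$ and on $\{x_1,x_2\}$. Draw the types of $3m$ points independently. The first two types form the left group, and the third forms the right group. Whp both groups have at least $m$ points.

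We check the noise condition. By the Kearns–Saul inequality [11], a centered two-point variable with gap $J$ and probabilities $\pi<1/2$ and $1-\pi$ is
$$\mathrm{subg}\Big(\frac{J^2(1-2\pi)}{2\log((1-\pi)/\pi)}\Big).$$

- For the second type, $J^2=t^2(s^2-y^2)$ and the logarithm equals $(1-y^2/s^2-o(1))\log n$, where $y^2/s^2\le1/5$.
- For the third type, $J^2=t^2y^2$ and the logarithm is at least $(y^2/s^2)\log n$.

So for large $n$, all the noises are $\mathrm{subg}(\sigma^2I)$.

The means of the three types are $-x_2$, $-x_1+o(s)$ and $x_2-o(s)$. The first two differ by $ty+o(s)\le2\delta$. Place the left center at distance $\delta$ to the left of the second mean, and the right center at distance $\delta$ to the right of the third. Their distance is $2\delta+t\psi(y)-o(s)\ge\Delta$.

This prior and its mirror image both give the data the law $P^{\otimes3m}$. Under the first, the observations at $0$ belong with the negative ones. Under the second, they belong with the positive ones. Whp the sample contains negative, zero and positive observations, and the two partitions then differ. The two error probabilities of any estimator therefore sum to at least $1-o(1)$. ∎
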